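# Limits of Small Mixed Strategies in the Constrained Search Game Without Decreasing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the search game of Dambreville and Le Cadre, the distribution of a stationary target lies between given bounds. Under decreasing returns, one allocation of effort is optimal. We ask how far this extends when detection is only assumed to be nondecreasing in a single resource. Mixing $m$ allocations then loses at most $250/m$ in detection probability, whatever the number of cells and the constraints on the target. The order $1/m$ is optimal, and improves on the order $m^{-1/2}$ given by general sparsification theorems. For bounds of relative width $\delta$, we construct games that lose $\Omega(\min\{\delta/\sqrt m,\ \delta^{3/4}/m\})$, and prove that every game loses $O(\min\{\delta/\sqrt m,\ \delta^{1/2}/m\})$. These orders agree when $\delta$ is fixed and when $\delta\le m^{-2}$; a gap remains in between. With two resources and an unconstrained target, the worst-case loss does not tend to zero.

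**Keywords:** search game; bounded prior; nonconvex detection; sparse mixed strategy; resource allocation

## NOTATIONS

$g_x(f)$: Conditional detection probability in cell $x$ under effort $f$

$\alpha$: Target distribution

$\delta$: Relative width of the bounds on $\alpha$

$X$: Random allocation of the effort $B$

$\theta_x(X)$: Mean detection probability $\mathbb E\,g_x(X_x)$

$L(m,\delta)$: Worst loss caused by mixing only $m$ allocations

## 1. INTRODUCTION

Koopman [8] and de Guenin [5] optimized a search against a known target distribution, and Nakai [13] let the target choose its cell. Dambreville and Le Cadre [4] joined the two problems by placing lower and upper bounds on the mixed strategy of the target. Their solution assumes that the nondetection functions are convex, so that the searcher never has to randomize.

Convexity fails as soon as a sensor has a set-up cost or a threshold. One allocation is still enough against a known distribution, but not once the bounds are opened. Since each allocation is a plan that has to be prepared, it matters how many are needed, and how their number depends on the bounds.

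**Definitions.** The search space $E$ is finite. In [4], the effort $\varphi$ satisfies $\varphi_1\le\varphi\le\varphi_2$ and $\sum_x\varphi(x)=\phi_o$, and the nondetection probability in cell $x$ is $p_x(\varphi(x))$. Here we assume only that $p_x$ is nonincreasing, with values in $[0,1]$.

We measure effort above its lower bound, and put
$$B=\phi_o-\sum_x\varphi_1(x),\qquad g_x(f)=1-p_x(\varphi_1(x)+f).$$
An *allocation* is a nonnegative vector of sum at most $B$ that respects the upper bounds. Unused effort can be spent without harm. Our constructions give each cell either zero or an amount that it already receives in some allocation, so the upper bounds need no further attention.

A *strategy* is a random allocation $X$ with finitely many values, and its *size* is the number of these values. By Carathéodory's theorem, more general randomizations give no other vector $\theta(X)$. If the target may choose any distribution in a set $\mathcal A$, then $X$ guarantees the detection probability
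$$W(X)=\inf_{\alpha\in\mathcal A}\alpha\cdot\theta(X).$$
The *loss at size $m$* is $\sup_XW(X)-\sup_{\operatorname{size}(X)\le m}W(X)$.

In the spirit of the gradual relaxation in [4, Section 5.2], we measure the bounds around a nominal distribution $\bar\alpha$:
$$\mathcal A_\delta=\Big\{\alpha:\ (1-\delta)\bar\alpha\le\alpha\le(1+\delta)\bar\alpha,\ \sum_x\alpha_x=1\Big\},\qquad 0<\delta\le1 .$$
Let $L(m,\delta)$ be the supremum of the loss at size $m$ over all games with such bounds. Two estimates are elementary.

**PROPOSITION 1:** $\ \delta/(2m)\le L(m,\delta)\le\delta/(2\sqrt m)$.

**PROOF OF PROPOSITION 1:** Take $2m$ cells, $\bar\alpha$ uniform, $B=1$, and $g_x(f)=\mathbf 1_{f\ge1}$. Searching a random cell guarantees $1/(2m)$. A strategy of size $m$ detects only within some set of $m$ cells. The target gives probability $(1-\delta)/(2m)$ to each of these, and $(1+\delta)/(2m)$ to each of the others. This proves the lower bound.

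For the upper bound, let $Y$ be uniform on $m$ independent draws of a strategy $X$, and let $e=\theta(Y)-\theta(X)$. Then $W(Y)-W(X)\ge\bar\alpha\cdot e-\delta\sum_x\bar\alpha_x|e_x|$. The right side has expectation at least $-\delta/(2\sqrt m)$. □

The sampling argument is that of Althöfer [1] and of Lipton and Young [12]. For an arbitrary $\mathcal A$ on $n\ge m$ cells, the theorem of Reis and Rothvoss [14] gives a loss $O(\sqrt{\log(2n/m)/m})$. These results do not use the budget structure. For games with a knapsack constraint, Kawase and Sumita [7] compute nearly optimal strategies, whose size is bounded by the number of opposing scenarios. Bai et al. [2] study threshold requirements in security games and give an algorithm producing small supports. We know of no earlier bound of order $1/m$ that is independent of the number of cells.

We show that neither estimate of Proposition 1 gives the right order for all $m$ and $\delta$.

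## 2. BOUNDS ON THE LOSS

Both theorems concern the model above, with one resource and nondecreasing functions $g_x$. The constants have not been optimized.

**THEOREM 1:** For every strategy $X$ and every $m\ge1$, there is a strategy $Y$ of size at most $m$ such that
$$\theta_x(Y)\ge\theta_x(X)-\frac{250}m\qquad\text{for all }x\in E .$$
In particular, the loss at size $m$ is at most $250/m$ for every set $\mathcal A$.

**THEOREM 2:** For all $m\ge1$ and $0<\delta\le1$,
$$\frac1{1200}\min\Big\{\frac{\delta}{\sqrt m},\ \frac{\delta^{3/4}}m\Big\}\ \le\ L(m,\delta)\ \le\ \min\Big\{\frac{\delta}{2\sqrt m},\ \frac{4000\,\delta^{1/2}}m\Big\}.$$

**Summary of the consequences.**

- For each fixed $\delta$, the worst loss has exact order $1/m$.
- For $\delta\le m^{-2}$, it has exact order $\delta/\sqrt m$. In this range, no method improves on independent sampling by more than a constant factor in the worst case.
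- A uniform estimate $L(m,\delta)=O(\delta^a/m)$ holds for $a=1/2$ and fails for every $a>3/4$. We do not determine the best exponent.

Section 3 proves Theorem 1. Sections 4 and 5 prove the upper and lower bounds of Theorem 2.

## 3. REDUCING THE SIZE OF A STRATEGY

Fix a strategy $X$ and an integer $N\ge1$. We treat $O(N)$ cells exactly. On the other cells, we first impose the budget only in expectation, and then round.

### 3.1. Making Room for the Rounding

**PROPOSITION 2:** There are a partition $E=H\cup F$ with $|H|\le4N$, and a strategy $X'$ coupled with $X$, with the following properties. For every $x$, we have $X'_x\in\{0,X_x\}$ and $\mathbb P(X'_x\ne X_x)\le1/N$. Moreover, the random variables
$$b=\sum_{x\in F}X'_x,\qquad s=\max_{x\in F}X'_x,\qquad R=B-\sum_{x\in H}X'_x$$
always satisfy $b+4s\le R$. (An empty maximum is $0$.)

**PROOF OF PROPOSITION 2:** Represent $X$ as a step function of a uniform time in $[0,1)$, and let this time run. Call a cell *available* until it has been switched off for a total time $1/N$. At each time, switch off the four available cells with the largest efforts, breaking ties in a fixed order. If fewer than four are available, switch off all of them. This choice changes finitely often, and defines $X'$.

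Let $H$ consist of the cells that are off for a total time $1/N$. The off times add up to at most $4$, so $|H|\le4N$. The cells of $F$ are always available. Hence, whenever $s>0$, four efforts of at least $s$ have been removed. □

In particular, $\theta_x(X')\ge\theta_x(X)-1/N$. From now on, $X$ and $X'$ are defined on a finite space $\Omega$ whose outcomes all have positive probability.

### 3.2. A Relaxed Problem

Let $\Lambda_x$ consist of $0$ and the values of $X'_x$. For $u,\sigma\ge0$, a *$(u,\sigma)$-lottery* is a family of random efforts $(Z_x)_{x\in F}$ such that
$$Z_x\in\Lambda_x\cap[0,\sigma],\qquad\sum_{x\in F}\mathbb E Z_x\le u .$$
The vectors $(\mathbb E\,g_x(Z_x))_{x\in F}$ form a polytope $K(u,\sigma)$. For a distribution $\alpha$ on $E$, put
$$U_\alpha(u,\sigma)=\max_{z\in K(u,\sigma)}\sum_{x\in F}\alpha_xz_x .$$
This function takes values in $[0,1]$, is nondecreasing in both variables, and is concave in $u$. Although it has two variables, $O(N)$ pairs $(u,\sigma)$ give an accuracy $O(1/N)$ for all $\alpha$ at once.

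**PROPOSITION 3:** There are a partition of $\Omega$ into at most $34N$ classes $G$, and numbers $u_G,\sigma_G\ge0$, such that $u_G+\sigma_G\le R$ on $G$. With $b_G=\max_Gb$ and $s_G=\max_Gs$, they satisfy, for every $\alpha$,
$$\sum_G\mathbb P(G)\,U_\alpha(u_G,\sigma_G)\ \ge\ \sum_G\mathbb P(G)\,U_\alpha(b_G,s_G)-\frac3N .$$

The classes are constructed in Appendix A. Define
$$\mathcal K=\sum_G\mathbb P(G)K(u_G,\sigma_G),\qquad
\rho(\alpha)=\sum_G\mathbb P(G)U_\alpha(b_G,s_G)-\sum_{x\in F}\alpha_x\theta_x(X').$$
On $G$, each value of $(X'_x)_{x\in F}$ is a $(b_G,s_G)$-lottery. Hence $\rho(\alpha)\ge0$. Proposition 3 now reads
$$\max_{z\in\mathcal K}\ \sum_{x\in F}\alpha_x\big(z_x-\theta_x(X')\big)\ \ge\ \rho(\alpha)-\frac3N .\tag{1}$$

### 3.3. Returning to Allocations

**PROPOSITION 4:** For every $z\in\mathcal K$, there is a strategy $Y^z$ of size at most $39N$ such that
$$\theta_x(Y^z)=\theta_x(X')\ \text{ on }H,\qquad\theta_x(Y^z)\ge z_x-1/N\ \text{ on }F.$$

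The rounding step below follows Lenstra, Shmoys, and Tardos [10].

**PROOF OF PROPOSITION 4:** Change the probabilities on $\Omega$ while preserving every $\mathbb P(G)$, and $\theta_x(X')$ for every $x\in H$. These are at most $38N$ linear equations, so some nonnegative solution has at most $38N$ positive weights. Split each weight $y$ into $\lceil Ny\rceil$ equal parts. This gives at most $39N$ outcomes $i$, with weights $y_i\le1/N$.

Each outcome keeps its efforts on $H$. On $F$, an outcome of class $G$ receives the $(u_G,\sigma_G)$-lottery from a representation of $z$. Let $q_{ix}$ be the law of its effort in cell $x$.

Now let the laws $q_{ix}$ vary on $\Lambda_x\cap[0,\sigma_G]$. Keep fixed the total mean effort of each outcome $i$, and the weighted mean detection $z_x$ of each cell $x$. Choose a vertex of the resulting polytope, and call $(i,x)$ *split* if $q_{ix}$ is not a point mass.

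A set of split pairs that involves $a$ outcomes and $c$ cells has at most $a+c$ members. Otherwise, shifting mass between two support points of each pair would give a nonzero perturbation that preserves all equations and is feasible in both directions. By Hall's theorem, each split pair can therefore be assigned to its outcome or to its cell, with no outcome or cell used twice.

Round a pair assigned to its outcome up to its largest support point. Round a pair assigned to its cell down to its smallest support point. An outcome of class $G$ then spends at most $u_G+\sigma_G\le R$ on $F$, so it is an allocation. Since $g_x$ is nondecreasing, each cell loses at most one weight $y_i\le1/N$. □

**PROOF OF THEOREM 1:** By (1) and the minimax theorem, some $z\in\mathcal K$ satisfies $z_x\ge\theta_x(X')-3/N$ on $F$. Then $\theta_x(Y^z)\ge\theta_x(X)-5/N$ on all of $E$. For $m>250$, take $N=\lfloor m/39\rfloor$, which gives $5/N\le195/(m-38)\le250/m$. For $m\le250$, any allocation will do. □

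## 4. A CONSTRUCTION FOR NARROW BOUNDS

The strategy of Section 3 may lose an amount of order $1/N$ even against a known distribution. We now use it only with a small probability, to correct the error of a sparse reweighting of $X$. The point is that a distribution $\alpha$ which exploits this error also has a large $\rho(\alpha)$, and (1) recovers that amount. Offsetting a sampling error by an excess loss is a familiar idea in learning theory; see [11].

Assume $\delta\le1/2$, and delete the cells where $\bar\alpha$ vanishes. Any two members of $\mathcal A_\delta$ then have coordinate ratios at most $1+4\delta\le3$. We keep the objects of Section 3. In this section, sums over $x$ run over $F$, and $0/0$ means $0$.

**Dual variables.** By linear programming duality,
$$U_\alpha(b_G,s_G)=\min_{\mu\ge0}\Big[\mu b_G+\sum_x\ \max_{f\in\Lambda_x,\,f\le s_G}\big(\alpha_xg_x(f)-\mu f\big)\Big].$$
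Let $\mu_G(\alpha)$ be the least minimizer. The right derivative of the bracket is $b_G-\sum_xf_x$, where $f_x$ is the least maximizer for cell $x$. This $f_x$ is a nonincreasing function of $\mu/\alpha_x$. Consequently, for $t>0$,
$$\alpha\le t\alpha'\ \Longrightarrow\ \mu_G(\alpha)\le t\,\mu_G(\alpha').\tag{2}$$

On the class $G$, define the nonnegative slack
$$r_x=\max_{f\in\Lambda_x,\,f\le s_G}\big(\alpha_xg_x(f)-\mu_G(\alpha)f\big)-\big(\alpha_xg_x(X'_x)-\mu_G(\alpha)X'_x\big).$$
Since $b\le b_G$, we have $\sum_x\mathbb E\,r_x\le\rho(\alpha)$.

Let $\gamma_x$ be $g_x(X'_x)$ minus its conditional mean given the class. Put
$$V_x=\mathbb E\gamma_x^2,\qquad a_{Gx}=\frac{\mathbb E[\mathbf 1_GX'_x\gamma_x]}{V_x},\qquad M_x(\alpha)=\sum_Ga_{Gx}\,\mu_G(\alpha).$$
A variable has nonnegative covariance with any nondecreasing function of itself, so $a_{Gx}\ge0$. Also $\mathbb E[r_x\gamma_x]=V_x(M_x(\alpha)-\alpha_x)$ and $|\gamma_x|\le1$. Therefore
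$$\sum_xV_x\,|\alpha_x-M_x(\alpha)|\le\rho(\alpha).\tag{3}$$

**Comparing two distributions.** Let $\alpha^0$ minimize the continuous function $\rho$ on $\mathcal A_\delta$, and write $M^0_x=M_x(\alpha^0)$. Put $\lambda_x=1$ if $M^0_x\le\alpha^0_x$, and $\lambda_x=\alpha^0_x/M^0_x$ otherwise. For $\alpha\in\mathcal A_\delta$, define
$$\eta_x=\alpha_x-\alpha^0_x-\lambda_x\big(M_x(\alpha)-M^0_x\big).$$
Then
$$|\eta_x|\le8\delta\alpha^0_x,\qquad\sum_xV_x|\eta_x|\le4\rho(\alpha).\tag{4}$$
For the first inequality, note that $|\alpha_x-\alpha_x^0|\le4\delta\alpha_x^0$, that $|M_x(\alpha)-M_x^0|\le4\delta M_x^0$ by (2), and that $\lambda_xM^0_x\le\alpha^0_x$. The second follows from (3), from $\rho(\alpha^0)\le\rho(\alpha)$, and from
$$|\eta_x|\le|\alpha_x-M_x(\alpha)|+3|\alpha_x^0-M_x^0|.$$
This last bound is clear if $\lambda_x=1$. Otherwise it follows from the identity
$$\eta_x=\lambda_x\big(\alpha_x-M_x(\alpha)\big)+\frac{\alpha_x}{M_x^0}\big(M_x^0-\alpha_x^0\big),$$
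in which $\alpha_x/M_x^0\le\alpha_x/\alpha^0_x\le3$.

**Reweighting.** We need to sample while keeping some equations exact. Bansal [3] develops this principle in a much stronger form. The following simple version is proved in Appendix B.

**PROPOSITION 5:** Suppose that $\mathbb P$ satisfies a system of at most $r$ linear equations which force total mass $1$. Let $v$ map $\Omega$ to a Euclidean space. Then some probability $y$ on at most $3r$ outcomes satisfies the same equations, and
$$\|\mathbb E_yv-\mathbb Ev\|^2\le\frac2r\,\mathbb E\|v\|^2.$$

Let $d_x=g_x(X_x)-g_x(X'_x)$, so that $\mathbb Ed_x^2\le1/N$. For a probability $y$ on $\Omega$, put $e_x=\mathbb E_y\gamma_x$ and $e'_x=\mathbb E_yd_x-\mathbb Ed_x$. We require that:

- $y$ preserves every $\mathbb P(G)$, and $\theta_x(X)$ for every $x\in H$;
- $\sum_x\lambda_xa_{Gx}e_x=0$ for every $G$;
- $\sum_x\alpha_x^0(e_x+e'_x)=0$.

These are at most $73N$ equations, and $\mathbb P$ satisfies them. Let $v$ have the coordinates $\gamma_x\sqrt{\alpha_x^0/V_x}$ and $d_x\sqrt{N\alpha_x^0}$, so that $\mathbb E\|v\|^2\le2$. Proposition 5 gives a probability $y$ on at most $219N$ outcomes with
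$$\sum_x\alpha_x^0\Big(\frac{e_x^2}{V_x}+N(e'_x)^2\Big)\le\frac1{16N}.\tag{5}$$

Let $\hat X$ be $X$ under the probability $y$. The imposed equations give
$$\alpha\cdot\big(\theta(\hat X)-\theta(X)\big)=\sum_x(\alpha_x-\alpha_x^0)(e_x+e'_x)=\sum_x\eta_xe_x+\sum_x(\alpha_x-\alpha_x^0)e'_x .$$
Set $\beta=\sqrt\delta$. In the sum involving $\eta$, use $|e_x|\le\beta V_x/4+e_x^2/(\beta V_x)$. In the last sum, use the Cauchy–Schwarz inequality. By (4) and (5),
$$\big|\alpha\cdot(\theta(\hat X)-\theta(X))\big|\le\beta\rho(\alpha)+\frac{\delta}{2\beta N}+\frac\delta N\le\beta\rho(\alpha)+\frac{2\beta}N .\tag{6}$$

**The whole strategy.** Let $Y$ follow $\hat X$ with probability $1-\beta$, and $Y^z$ with probability $\beta$. Its size is at most $258N$. By Propositions 2 and 4, $\alpha\cdot(\theta(Y)-\theta(X))$ is at least
$$\Phi(\alpha,z)=(1-\beta)\,\alpha\cdot\big(\theta(\hat X)-\theta(X)\big)+\beta\sum_x\alpha_x\big(z_x-\theta_x(X')\big)-\frac{2\beta}N .$$
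When (1) and (6) are inserted, the terms $\beta\rho(\alpha)$ cancel. Thus $\max_{z\in\mathcal K}\Phi(\alpha,z)\ge-7\beta/N$ for every $\alpha\in\mathcal A_\delta$. Since $\Phi$ is affine in each variable, the minimax theorem provides one $z$ that works for all $\alpha$. For this $z$,
$$W(Y)\ge W(X)-7\sqrt\delta/N .$$

For $m\ge258$, take $N=\lfloor m/258\rfloor\ge m/516$. The loss is then at most $4000\sqrt\delta/m$. The same bound follows from Proposition 1 when $m<258$, and from Theorem 1 when $\delta>1/2$. Together with Proposition 1, this proves the upper bound of Theorem 2. □

## 5. EXAMPLES

### 5.1. The Lower Bound

We build a game in which every allocation is dominated by a member of a prescribed list. The detection vectors of the list are far enough from linear dependence that few of them cannot imitate their average.

We use a classical type of embedding of Euclidean space into $\ell_1$; see [15]. A proof is included in Appendix B.

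**PROPOSITION 6:** For every $k\ge1$, there are $n=128k$ vectors $\chi_1,\dots,\chi_n\in\{-1,1\}^k$ such that
$$\frac1n\sum_{x=1}^n|\chi_x\cdot z-t|\ge\frac{\|z\|_2}4\qquad\text{for all }z\in\mathbb R^k,\ t\in\mathbb R .$$

**One block.** A block has $n$ cells, each with levels $j=0,\dots,k+1$. Put $A_{x0}=0$, $A_{x,k+1}=1$, and $A_{xj}=(1+\chi_{xj})/2$ for $1\le j\le k$. Let
$$Q=n(k+1),\qquad T=Q+k+1\le258k^2 .$$
Level $j$ of cell $x$ has cost and score
$$c_{xj}=n^{k+1}A_{xj}+n^j-1,\qquad v_{xj}=QA_{xj}+j .$$
Both quantities order the levels of a cell lexicographically by $(A_{xj},j)$. Hence the score increases with the cost. Level $0$ has cost and score $0$. Level $k+1$ is the most expensive, and has score $T$.

**PROPOSITION 7:** Let $1\le j\le k$. If levels $j_1,\dots,j_n$ satisfy $\sum_xc_{x,j_x}\le\sum_xc_{xj}$, then
$$\sum_x(v_{xj}-v_{x,j_x})\ \ge\ \#\{x:j_x\ne j\}.$$

**PROOF OF PROPOSITION 7:** Since $n(n^j-1)<n^{k+1}$, the cost condition forces $\sum_xA_{x,j_x}\le\sum_xA_{xj}$. If this inequality is strict, the score difference is at least $Q-nk=n$. If it is an equality, then
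$$\sum_x(n^{j_x}-1)\le n(n^j-1)<n^{j+1}-1 .$$
So $j_x\le j$ for every $x$, and the score difference is $\sum_x(j-j_x)$. □

**The game.** Assume $\delta\le1/258$, and choose
$$k=\min\big\{m,\ \lfloor(258\delta)^{-1/2}\rfloor\big\},\qquad S=\lceil2m/k\rceil .$$
Then $\delta T\le1$ and $2m\le Sk\le3m$.

Take $S$ copies of the block, and let $\Gamma=1+\sum_xc_{x,k+1}$. In block $r$, level $j$ of cell $x$ requires the effort $\Gamma^{r-1}c_{xj}$. A cell is at the most expensive level that its effort pays for.

For $1\le r\le S$ and $1\le j\le k$, the *plan* $(r,j)$ puts the blocks before $r$ at level $k+1$, block $r$ at level $j$, and the blocks after $r$ at level $0$. At level $j$, cell $x$ of block $r$ has detection probability
$$o_{rx}+\frac{v_{xj}}{2T}.$$
The constant $o_{rx}\in[0,1/2]$ is chosen so that this probability has mean $1/2$ over the $Sk$ plans.

For a plan $w$, let $C(w)$ be its total effort, and let $D(w)$ be its average detection probability over the $Sn$ cells. Set $B=\max_wC(w)$. Add one more cell $*$, with the nondecreasing detection function
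$$g_*(f)=\max\{1-D(w):\ C(w)\ge B-f\}.$$
Finally, let $\bar\alpha_*=1/2$, and give every other cell the nominal probability $1/(2Sn)$.

**Only plans are useful.** Consider any choice of levels whose total effort is at most $C(w)$, where $w=(r,j)$. Suppose that it differs from $w$ in $h$ cells. Let $\Delta$ be the vector of scores under $w$ minus the scores under this choice. We claim that
$$\sum\Delta\ge h,\qquad\sum|\Delta|\le Th .\tag{7}$$
Indeed, the unscaled costs of the blocks are the digits of the total effort in base $\Gamma$. So the blocks after $r$ are at level $0$, and Proposition 7 applies to block $r$. In an earlier block, each cell that differs from $w$ loses at least one unit of score. The second inequality holds because scores lie in $[0,T]$.

In particular, $C(w')\le C(w)$ implies $D(w')\le D(w)$. Complete each plan $w$ by giving the effort $B-C(w)$ to $*$. Its detection probability there is then exactly $1-D(w)$.

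Now take any allocation, with effort $f$ on $*$, and let $w$ attain the maximum that defines $g_*(f)$. The blocks receive at most $B-f\le C(w)$, so (7) applies. Replacing the allocation by $w$ leaves the detection at $*$ unchanged. Against any $\alpha\in\mathcal A_\delta$, it raises the total detection probability by at least
$$\frac{\sum\Delta-\delta\sum|\Delta|}{4SnT}\ \ge\ \frac{h(1-\delta T)}{4SnT}\ \ge0 .$$
It is therefore enough to consider mixtures of plans.

**Few plans are not enough.** The uniform mixture has $\theta=1/2$ in every cell, so it guarantees $1/2$.

Let $y$ be a mixture of at most $m$ plans, with detection vector $\theta$. We have $\bar\alpha\cdot\theta=1/2$, since this holds for each plan. Put $\xi_{rx}=-\operatorname{sign}(\theta_{rx}-\theta_*)$, and let $\xi_*$ be minus the average of the $\xi_{rx}$. The coordinatewise product $\alpha=\bar\alpha(1+\delta\xi)$ belongs to $\mathcal A_\delta$, and
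$$\frac12-\alpha\cdot\theta=\frac\delta{2Sn}\sum_{r,x}|\theta_{rx}-\theta_*| .\tag{8}$$

Let $z_r\in\mathbb R^k$ have the coordinates $y_{(r,j)}-1/(Sk)$. Under a plan $(r',j)$ with $r'\ne r$, all cells of block $r$ have the same score. Comparing $y$ with the uniform mixture therefore gives
$$\theta_{rx}-\theta_*=\frac Q{4T}\,\chi_x\cdot z_r-t_r,$$
where $t_r$ does not depend on $x$.

If $\nu_r$ of the plans $(r,j)$ are unused, then
$$\|z_r\|_2\ge\frac{\sqrt{\nu_r}}{Sk}\ge\frac{\nu_r}{Sk\sqrt k}.$$
Since $\sum_r\nu_r\ge Sk/2$, we obtain $\sum_r\|z_r\|_2\ge1/(2\sqrt k)$. Now (8), Proposition 6, and $Q/T\ge128/129$ show that the loss is at least
$$\frac{\delta}{2S}\cdot\frac{Q}{16T}\cdot\frac1{2\sqrt k}\ \ge\ \frac{\delta\sqrt k}{65\,Sk}\ \ge\ \frac{\delta\sqrt k}{195\,m}.$$

Our choice of $k$ gives $\sqrt k\ge\min\{\sqrt m,\ \delta^{-1/4}/6\}$, which proves the lower bound for $\delta\le1/258$. For larger $\delta$, Proposition 1 gives $L(m,\delta)\ge\delta/(2m)\ge\delta^{3/4}/(9m)$. This completes the proof of Theorem 2. □

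**Smooth detection functions.** The jumps in these examples are inessential. All thresholds and budgets are integers. Replace each jump at $t$ by a smooth rise on $[t-1/(2|E|),\,t]$. This can only help the searcher. Conversely, replacing each effort $f$ by $\lfloor f+1/(2|E|)\rfloor$ gives an allocation of the original game that does at least as well. The loss is thus unchanged. An arbitrarily small further perturbation gives $p_x>0$ and $p'_x<0$, as in [4].

### 5.2. A Comparison with the Problems of de Guenin and Nakai

With a known distribution, size $1$ loses nothing. With an unconstrained target, a loss of at most $\varepsilon$ requires size $\Theta(1/\varepsilon)$ in the worst case, by Theorem 1 and the example of Proposition 1.

With bounds of width $\delta$, one allocation loses at most $\delta/2$, so the natural aim is a loss $\varepsilon\delta$. Theorem 2 shows that achieving this for all widths requires size $\Theta(1/\varepsilon^2)$. In this relative sense, the constrained game is harder than both of the problems that it connects.

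### 5.3. Two Resources

Theorem 1 does not extend to two budgets. Let efforts belong to $\mathbb R_+^2$, and let each $g_x$ be nondecreasing in both coordinates.

**PROPOSITION 8:** For every $m$, there is such a game, with an unconstrained target, whose loss at size $m$ is at least $1/4$.

**PROOF OF PROPOSITION 8:** Let $k=4m$. Take one cell for each subset $J\subset\{1,\dots,k\}$ of size $3m$, let $n$ be the number of these cells, and add a cell $*$. Put
$$q_j=\big((n+1)^j,(n+1)^{k-j}\big),\qquad B=n(n+1)^k\,(1,1).$$
Cell $J$ is covered if it receives at least $q_j$ for some $j\in J$. Cell $*$ is covered if it receives at least $B-nq_j$ for some $j$. Detection is certain in a covered cell, and impossible elsewhere.

Choosing $j$ uniformly, and giving $q_j$ to every $J$ and the rest to $*$, guarantees $3/4$.

An allocation that covers $*$ leaves at most $nq_j$ for some $j$, and this vector dominates no $q_i$ with $i\ne j$. Given $m$ allocations, choose $J$ disjoint from the at most $m$ indices obtained in this way. The cells $J$ and $*$ are never covered together, so one of them has detection probability at most $1/2$. □

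## 6. CONCLUSION

Without decreasing returns, the pure optimal strategy of [4] is lost. With a single resource, $O(1/\varepsilon)$ allocations still come within $\varepsilon$ of the value, on any number of cells. This order cannot be improved at any fixed positive width of the bounds. Narrow bounds reduce the loss, but not at the rate $\delta/m$: for $\delta\le m^{-2}$, the exact order is $\delta/\sqrt m$.

In the remaining range, our two estimates differ by a factor of order at most $\delta^{-1/4}$. Closing this gap is an open problem.

## APPENDIX A: CONSTRUCTION OF THE CLASSES

We prove Proposition 3, writing $U$ for $U_\alpha$. Grouping by quantiles is borrowed from bin packing [6]. Here it is combined with a grid that depends on $s$.

The outcomes with $R=0$ form one class, with $u=\sigma=0$ and no error. Every other outcome has a *scale* $\ell\in\mathbb Z$, defined by $2^\ell\le R<2^{\ell+1}$. Call $\ell$ *marked* if the integer
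$$\lfloor N\,\mathbb P(R<2^{\ell+1})\rfloor-\lfloor N\,\mathbb P(R<2^{\ell})\rfloor$$
is positive. Let $t_1<\dots<t_q$ be the values $2^\ell$ at the marked scales, let $n_1,\dots,n_q$ be the corresponding integers, and put $t_0=0$. The following facts are immediate:

- $q\le\sum_jn_j\le N$, and the highest occupied scale is marked.
- The $j$th marked scale has probability at most $(n_j+1)/N\le2n_j/N$.
- A run of consecutive unmarked scales has probability at most $1/N$.

**Unmarked scales.** The run just below $t_j$, if occupied, forms one class, with $u=\sigma=t_{j-1}$. On this class, $2t_{j-1}\le R<t_j$, so $b_G,s_G\le t_j$. The total error from these classes is at most
$$\frac1N\sum_j\big[U(t_j,t_j)-U(t_{j-1},t_{j-1})\big]\le\frac1N .$$

**Marked scales.** Put $h_0=0$ and $h_j=\min_{i\ge j}t_i/(4n_i)$. This sequence is nondecreasing, and
$$\sum_j\frac{t_j}{h_j}\le\sum_i4n_i\sum_{j\le i}\frac{t_j}{t_i}\le8N .$$
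For an outcome with $t_j\le R<2t_j$, let $\sigma=2^ah_j$, where $a\ge0$ is the least integer for which $\sigma\ge s$. Since $4s\le R$ and $4h_j\le t_j$, we have $\sigma\le R/2$. Put $u=(\lfloor R/\sigma\rfloor-1)\sigma$. Then
$$u\ge0,\qquad u+\sigma\le R<u+2\sigma .$$

Outcomes with the same $(j,a,u)$ form a class. For given $j$ and $a$, there are at most $2t_j/(2^ah_j)$ values of $u$. Hence there are at most $32N$ such classes, and at most $32N+N+1\le34N$ classes in all. In both cases below, $s_G\le\sigma$.

CASE I: $a\ge1$. Here $\sigma<2s$, so $b\le R-4s<u$ throughout the class. There is no error.

CASE II: $a=0$. Here $b_G\le u+2h_j$. Moreover, $u\ge t_j/2$ and $u+2h_j\ge t_j$. By concavity, and then by monotonicity,
$$
\begin{aligned}
U(b_G,s_G)-U(u,h_j)&\le\frac{4h_j}{t_j}\big[U(t_j,h_j)-U(t_j/2,h_j)\big]\\
&\le\frac1{n_j}\big[U(t_j,h_j)-U(t_{j-1},h_{j-1})\big].
\end{aligned}
$$
These classes have total probability at most $2n_j/N$ for each $j$. Summing over $j$ gives an error of at most $2/N$.

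The total error is at most $3/N$. □

## APPENDIX B: PROOFS

**PROOF OF PROPOSITION 5:** Split outcomes into copies so that all weights $P_i$ are at most $1/r$. Consider the polytope defined by the equations and by $0\le y_i\le1/r$. On it, minimize
$$\Psi(y)=\Big\|\sum_i(y_i-P_i)v_i\Big\|^2+2\sum_iy_i\Big(\frac1r-y_i\Big)\|v_i\|^2 .$$
Among the minimizers, choose one with the least number $n$ of coordinates strictly between $0$ and $1/r$.

Suppose that $n>2r$. For a direction $h$ supported on these coordinates, the quadratic part of $\Psi$ is
$$\Big\|\sum_ih_iv_i\Big\|^2-2\sum_ih_i^2\|v_i\|^2 .$$
Write each $v_i$ as $\|v_i\|$ times a unit vector. The Gram matrix of these $n$ unit vectors has trace $n$, so fewer than $n/2$ of its eigenvalues exceed $2$. The quadratic part is therefore nonpositive on a subspace of codimension less than $n/2$.

Since $r<n/2$, this subspace contains a nonzero direction that preserves the equations. Along it, $\Psi$ is concave and has an interior minimum, so it is constant. Moving to the boundary reduces $n$, a contradiction.

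Thus $n\le2r$. At most $r$ further coordinates equal $1/r$, so the support has at most $3r$ points. Finally, $\Psi(y)\le\Psi(P)\le(2/r)\,\mathbb E\|v\|^2$. □

**PROOF OF PROPOSITION 6:** Draw $n'=64k$ independent uniform sign vectors. For a unit vector $z$, we have $\mathbb E(\chi\cdot z)^2=1$ and $\mathbb E(\chi\cdot z)^4\le3$. Hölder's inequality then gives $\mathbb E|\chi\cdot z|\ge1/\sqrt3$.

Let $\epsilon_x$ be further independent signs. The contraction inequality [9, Section 4.2] gives
$$\mathbb E\sup_{a\in I}\sum_x\epsilon_x|a_x|\le\mathbb E\sup_{a\in I}\sum_x\epsilon_xa_x$$
for every bounded set $I\subset\mathbb R^{n'}$. Together with symmetrization, it yields
$$\mathbb E\sup_{\|z\|_2=1}\Big(\mathbb E|\chi\cdot z|-\frac1{n'}\sum_x|\chi_x\cdot z|\Big)\le\frac2{n'}\,\mathbb E\Big\|\sum_x\epsilon_x\chi_x\Big\|_2\le2\sqrt{\frac k{n'}}=\frac14 .$$
Since $1/\sqrt3-1/4>1/4$, some draw satisfies the required inequality for $t=0$ and all $z$. Add the negatives of these vectors, and use $|a-t|+|-a-t|\ge2|a|$. □

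## REFERENCES

[1] I. Althöfer, On sparse approximations to randomized strategies and convex combinations, *Linear Algebra Appl* 199 (1994), 339–355.

[2] R. Bai, H. Lin, X. Yang, X. Wu, M. Li, and W. Jia, Mixed strategies for security games with general defending requirements, *Proc IJCAI*, 2022.

[3] N. Bansal, On a generalization of iterated and randomized rounding, arXiv:1811.01597, 2018.

[4] F. Dambreville and J.-P. Le Cadre, Constrained minimax optimization of continuous search efforts for the detection of a stationary target, *Nav Res Logist* 54 (2007), 589–601.

[5] J. de Guenin, Optimum distribution of effort: An extension of the Koopman basic theory, *Oper Res* 9 (1961), 1–7.

[6] W. Fernandez de la Vega and G.S. Lueker, Bin packing can be solved within $1+\varepsilon$ in linear time, *Combinatorica* 1 (1981), 349–355.

[7] Y. Kawase and H. Sumita, Randomized strategies for robust combinatorial optimization, arXiv:1805.07809, 2018.

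[8] B.O. Koopman, *Search and screening*, MORS Heritage Series, Alexandria, VA, 1999.

[9] M. Ledoux and M. Talagrand, *Probability in Banach spaces*, Springer, Berlin, 1991.

[10] J.K. Lenstra, D.B. Shmoys, and É. Tardos, Approximation algorithms for scheduling unrelated parallel machines, *Math Program* 46 (1990), 259–271.

[11] T. Liang, A. Rakhlin, and K. Sridharan, Learning with square loss: Localization through offset Rademacher complexity, *Proc COLT*, 2015.

[12] R.J. Lipton and N.E. Young, Simple strategies for large zero-sum games with applications to complexity theory, *Proc STOC*, 1994, 734–740.

[13] T. Nakai, Search models with continuous effort under various criteria, *J Oper Res Soc Jpn* 31 (1988), 335–351.

[14] V. Reis and T. Rothvoss, Approximate Carathéodory bounds via discrepancy theory, arXiv:2207.03614, 2022.

[15] G. Schechtman, Random embeddings of Euclidean spaces in sequence spaces, *Israel J Math* 40 (1981), 187–192.
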